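# A Direct Proof of the Bertsekas–Tseng Set Intersection Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider finitely many nested sequences of closed sets in $\Re^n$ whose $k$th terms have a common point for each $k$, although no point lies in all the sets. Bertsekas and Tseng showed that some subfamily then has an asymptotic direction that is either critical for one of its members, or is not a retractive local horizon direction of a distinguished member. We prove this theorem directly from the definitions. Their argument by contradiction, which eliminates the sequences one at a time, is replaced by the inspection of a single ray. The same proof covers their theorem on retractive sequences. We also deduce their existence results for bidirectionally flat and quadratic problems, under their assumptions on the constraint set and the domains.

## 1. INTRODUCTION

This paper concerns the ways in which a decreasing sequence of nonempty closed sets in $\Re^n$ can have empty intersection. The question arises whenever one asks if an infimum is attained, since the optimal solutions are the points common to all the nonempty feasible level sets.

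For compact sets the intersection is never empty, and for convex sets there are classical criteria based on recession cones (see Rockafellar [Roc70]). Building on work of Auslender [Aus00] and Auslender and Teboulle [AuT03], Bertsekas and Tseng [BeT04], [BeT07] developed criteria that need neither boundedness nor convexity. Our statement numbers and comparisons refer to their report [BeT04]. Its most general intersection theorem is Prop. 3.2. The proof there, which is the only earlier one known to us, supposes that the conclusion fails for every subfamily, and has three stages:

(a) A separately proved theorem on retractive sequences (their Prop. 2.1) supplies a direction and a sequence to be removed.

(b) A further argument by contradiction shows that the intersection stays empty after the removal.

(c) These steps are repeated, with a fresh direction each time, until only the distinguished sequence remains.

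We begin instead with a minimal subfamily that has empty intersection. Its points nearest to the origin give a direction $d$ that is not retractive for some member. Unless that member is the distinguished one, in which case we are done, minimality gives a point $z$ lying in all the other members. The conclusion can then be read off from the ray that starts at $z$ with direction $d$. Nothing has to be preserved from one subfamily to the next, so the removal argument and the iteration both disappear. The proof uses no auxiliary results beyond compactness of closed bounded sets, and it identifies the member for which the conclusion holds.

The contribution is this direct argument, and its ingredients have earlier sources. Shifting nearest points toward the origin is the idea of Prop. 2.1 of [BeT04], and we claim no new idea for that special case. Minimum norm points also occur in the proof of the Frank–Wolfe Theorem [FrW56] by Blum and Oettli [BlO72]. Rays are used in stage (b) above, and minimal inconsistent subfamilies are a standard device in Helly-type theorems. For recent attainment results of other kinds, see Lee, Li, and Pham [LLP26] and Del Pia and Sommerfeld [DeS26].

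Section 2 gives the definitions, Section 3 proves the intersection theorem, and Section 4 applies it to optimization. We work in $\Re^n$ with inner product $x'y$ and Euclidean norm $\|x\|$.

## 2. ASYMPTOTIC, HORIZON, AND CRITICAL DIRECTIONS

The notions in this section come from [BeT04]. Let $\{S_k\}$ be a sequence of nonempty closed sets that is *nested*, meaning that $S_{k+1}\subset S_k$ for all $k$, and write
$$S_\infty=\cap_{k=0}^\infty S_k .$$
A single closed set is treated as a constant sequence.

**Definition 2.1:** Let $d\ne0$. An *asymptotic sequence* of $\{S_k\}$ with direction $d$ is a sequence $\{x_k\}$ such that
$$x_k\in S_k\ \text{ for all }k,\qquad \|x_k\|\to\infty,\qquad \frac{x_k}{\|x_k\|}\to\frac{d}{\|d\|}.$$
If one exists, $d$ is an *asymptotic direction* of $\{S_k\}$. An asymptotic direction $d$ is *retractive* if every asymptotic sequence with direction $d$ satisfies $x_k-d\in S_k$ for all large $k$.

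We use only the shift by $-d$, as in [Ber09]. The report [BeT04] requires the shifts $-\alpha d$, $0<\alpha\le\overline\alpha$, for every $\overline\alpha>0$. A direction that is retractive in that sense is retractive in ours, so all the results below also hold with their definition.

Let us say that a set *absorbs* the ray $\{z+\alpha d\mid\alpha\ge0\}$ if it contains $z+\alpha d$ for all large $\alpha$.

**Definition 2.2:** An asymptotic direction $d$ of $\{S_k\}$ is a *horizon direction with respect to* a set $G$ if $S_\infty$ absorbs every ray with direction $d$ that starts in $G$. When this holds for $G=S_\infty$, it is a *local horizon direction*. It is *critical with respect to* $G$ if it is neither a retractive local horizon direction nor a horizon direction with respect to $G$.

Absorption is unaffected by removing an initial segment of the ray, so "starts in $G$" may be replaced by "meets $G$." We allow $S_\infty=\emptyset$, in which case every asymptotic direction is vacuously a local horizon direction.

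## 3. THE INTERSECTION THEOREM

In the following statement, the sequence with index $0$ is the distinguished one, and belongs to every subfamily considered.

**Proposition 3.1:** Let $r\ge0$, and let $\{S_k^j\}$, $j=0,\ldots,r$, be nested sequences of closed sets such that
$$\cap_{j=0}^r S_k^j\ne\emptyset\ \text{ for all }k,\qquad \cap_{j=0}^r S_\infty^j=\emptyset .$$
Let $J\subset\{1,\ldots,r\}$ be any index set that is minimal under inclusion subject to $S_\infty^0\cap(\cap_{j\in J}S_\infty^j)=\emptyset$. Define
$$T_k=S_k^0\cap\big(\cap_{j\in J}S_k^j\big),\qquad G_j=\cup_{l\in J-\{j\}}\big(S_\infty^0\cap S_\infty^l\big),\quad j\in J,$$
with the convention $G_j=S_\infty^0$ if $J=\{j\}$. Then $\{T_k\}$ has an asymptotic direction $d$ with at least one of the following properties:

(1) $d$ fails to be a retractive local horizon direction of $\{S_k^0\}$.

(2) There is a $j\in J$ such that $d$ is critical for $\{S_k^j\}$ with respect to $G_j$.

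**Proof:** Let $x_k$ be a point of $T_k$ nearest to the origin. A limit point of $\{x_k\}$ would lie in $T_\infty=\emptyset$, so $\|x_k\|\to\infty$. Along some infinite index set $K$, the vectors $x_k/\|x_k\|$ converge to a unit vector $d$, and $d'x_k\to\infty$. For large $k\in K$ we therefore have
$$\|x_k-d\|^2=\|x_k\|^2-2d'x_k+1<\|x_k\|^2,$$
so $x_k-d\notin T_k$. Hence there is an $i\in\{0\}\cup J$ such that $x_k-d\notin S_k^i$ for infinitely many $k\in K$. For $k\notin K$, replace $x_k$ by the next term with index in $K$. By nestedness, this gives an asymptotic sequence of $\{T_k\}$, and so of each $\{S_k^j\}$, $j\in\{0\}\cup J$. Its direction $d$ is not retractive for $\{S_k^i\}$. If $i=0$, then (1) holds.

If $i\in J$, minimality provides a point $z\in S_\infty^0$ that lies in $S_\infty^l$ for all $l\in J-\{i\}$. In particular, $z\in G_i$. Let $R$ be the ray from $z$ with direction $d$. List the indices in $\{0\}\cup J$ with $0$ first and $i$ second, and let $j$ be *the first index for which $S_\infty^j$ does not absorb $R$*. There is such an index, because finitely many sets that absorb $R$ have a common point.

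Now $d$ is not a retractive local horizon direction of $\{S_k^j\}$: if $j=i$ it is not retractive, and if $j\ne i$ the unabsorbed ray $R$ starts in $S_\infty^j$. For $j=0$, this is (1). For $j\ne0$, the ray $R$ meets $G_j$: it does so at $z$ if $j=i$, and otherwise it is absorbed by $S_\infty^0\cap S_\infty^i\subset G_j$. Thus $d$ is not a horizon direction of $\{S_k^j\}$ with respect to $G_j$ either, and (2) holds. **Q.E.D.**

The three general intersection theorems of [BeT04] are instances of this proposition:

(a) Their Prop. 3.2 is obtained by taking $S_k^0$ to be their $X_k$. Their assumption $\cap_{k}X_k\ne\emptyset$ ensures that $J$ is nonempty, as their statement requires. Their assumption that $S_\infty^j\neq\emptyset$ for $j\ge1$ is not needed.

(b) Their Prop. 3.1 is the case where $S_k^0=\Re^n$ and all the sets $S_\infty^j$ are nonempty. Then $J$ has at least two elements and (1) is impossible, so (2) holds with $G_j=\cup_{l\in J-\{j\}}S_\infty^l$.

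(c) Their Prop. 2.1 is the case $r=0$. Here (1) must hold, and the local horizon condition is vacuous. Thus *a nested sequence of nonempty closed sets with empty intersection has a nonretractive asymptotic direction.*

### Smaller Test Sets

When $J$ has at least three elements, the proof gives a little more. In (2), we may replace $G_j$ by its subset consisting of the points of $S_\infty^0$ that lie in *all but at most one* of the sets $S_\infty^l$, $l\in J-\{j\}$. Indeed, $z$ is such a point for every $j$. The next example shows that "all but at most one" cannot be changed to "all."

**Example 3.1 (Counterexample)**

Let $S_k^0=\Re^2$, so that (1) never holds. For $j=1,2,3$, let
$$S_k^j=\{(t,0)\mid t\ge k\}\cup\{(t,j)\mid t\ge1\}\cup\big\{(0,l)\mid l\in\{1,2,3\},\ l\ne j\big\}.$$
Then $\cap_{l\ne j}S_\infty^l=\{(0,j)\}$, and the only subfamily with empty intersection is given by $J=\{1,2,3\}$. We have $T_k=\{(t,0)\mid t\ge k\}$, so the asymptotic directions are the positive multiples of $(1,0)$. For each $j$, these are horizon directions of $\{S_k^j\}$ with respect to $\{(0,j)\}$, and hence are not critical with respect to that set.

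## 4. EXISTENCE OF OPTIMAL SOLUTIONS

We now recover Props. 3.3, 4.3, 4.5, and 4.6 of [BeT04]. *Throughout this section, $X$ is a nonempty closed set whose asymptotic directions are all retractive local horizon directions.* Nonempty polyhedral sets have this property. Indeed, if $a'x\le b$ is a defining inequality and $\{x_k\}$ is an asymptotic sequence with direction $d$, then either $a'd=0$, or else $a'd<0$ and $a'x_k\to-\infty$.

Suppose that $\{S_k\}$ is a nested sequence of nonempty closed subsets of $X$ with empty intersection. By the case $r=0$ of Prop. 3.1, it has an asymptotic direction $d$ that is not retractive. Since $d$ is retractive for $X$, there are an index $k$ and a point $x$ with
$$x\in S_k,\qquad x-d\in X,\qquad x-d\notin S_k. \tag{4.1}$$
Moreover, $X$ absorbs every ray with direction $d$ that starts in $X$.

For the first application we need two standard facts about a closed proper convex function $f:\Re^n\mapsto(-\infty,\infty]$. The quantity
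$$f^\infty(d)=\sup_{\alpha>0}\frac{f(x+\alpha d)-f(x)}{\alpha}=\lim_{\alpha\to\infty}\frac{f(x+\alpha d)-f(x)}{\alpha}$$
is the same for all $x\in\mathrm{dom}(f)$ ([Roc70], Theorem 8.5). Also, $f^\infty(d)\le0$ whenever $d$ is an asymptotic direction of a nonempty level set of $f$ ([Roc70], Theorems 8.2 and 8.7). Following [BeT04], we call $f$ *bidirectionally flat* if $f^\infty(d)=0$ implies $f(x+\alpha d)=f(x)$ for all $x\in\mathrm{dom}(f)$ and all $\alpha\in\Re$.

**Proposition 4.1: (Bidirectionally Flat Functions)** Let $X$ be as above, and let $f_0,\ldots,f_r$ be closed proper convex functions that are bidirectionally flat and satisfy
$$\{x\in X\mid f_0(x)\le0\}\subset\mathrm{dom}(f_j),\qquad j=1,\ldots,r. \tag{4.2}$$
Let $\gamma_k\downarrow0$, and assume that all the sets
$$S_k=\{x\in X\mid f_0(x)\le\gamma_k,\ f_j(x)\le0,\ j=1,\ldots,r\}$$
are nonempty. Then $S_\infty\ne\emptyset$.

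**Proof:** Suppose that $S_\infty=\emptyset$. Deleting a constraint with index $j\ge1$ preserves the hypotheses, so we may assume that each such deletion makes $S_\infty$ nonempty. Take $d$ and $x$ as in Eq. (4.1). Then $f_j^\infty(d)\le0$ for all $j$, and $f_i(x-d)>f_i(x)$ for some $i\in\{0,\ldots,r\}$. By flatness, $f_i^\infty(d)<0$.

There is a point $z\in X\cap\mathrm{dom}(f_i)$ with $f_j(z)\le0$ for all $j\ne i$. If $i=0$, take $z=x$; otherwise, delete the $i$th constraint and use Eq. (4.2). Along the ray from $z$ with direction $d$, the function $f_i$ tends to $-\infty$ and the other functions remain nonpositive. Since $X$ absorbs this ray, so does $S_\infty$, a contradiction. **Q.E.D.**

In particular, suppose that $X\cap\mathrm{dom}(f_0)\subset\mathrm{dom}(f_j)$ for all $j$, and that $f_0$ has a finite infimum $f^*$ subject to $x\in X$ and $f_j(x)\le0$, $j=1,\ldots,r$. Applying the proposition with $f_0-f^*$ in place of $f_0$ and $\gamma_k=1/(k+1)$ shows that this infimum is attained. This is Prop. 4.3 of [BeT04], which extends Belousov's theorem on convex polynomial programs (see [BeK02]).

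**Proposition 4.2: (Extended Frank–Wolfe Theorem)** Let $X$ be as above, and let $f:\Re^n\mapsto(-\infty,\infty]$ be a closed function with finite infimum $f^*$ over $X$. Put
$$S_k=\{x\in X\mid f(x)\le f^*+1/(k+1)\}.$$
The infimum is attained under either of the following conditions:

(1) For every asymptotic direction $d$ of $\{S_k\}$ and every $x\in X$, the function $\alpha\mapsto f(x+\alpha d)$ is nondecreasing on $\Re$ or tends to $-\infty$ as $\alpha\to\infty$.

(2) $f(x)=x'Qx+c'x$, where $Q$ is a symmetric matrix and $c$ is a vector.

**Proof:** Let (1) hold. If $S_\infty=\emptyset$, take $d$ and $x$ as in Eq. (4.1). Then $f(x-d)>f(x)$, so $f(x+\alpha d)\to-\infty$. Since $X$ absorbs the ray from $x$ with direction $d$, this contradicts the finiteness of $f^*$.

Let (2) hold, and let $\{x_k\}$ be an asymptotic sequence of $\{S_k\}$ with direction $d$. Then
$$\frac{d'Qd}{\|d\|^2}=\lim_{k\to\infty}\frac{f(x_k)}{\|x_k\|^2}\le0 .$$
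Thus $f(x+\alpha d)$ is a concave polynomial in $\alpha$ of degree at most two. It is either affine and nondecreasing or tends to $-\infty$, so (1) holds. **Q.E.D.**
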